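\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newenvironment{pf}{\noindent{\bf Proof}\quad}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{Id}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pro}{{\cal P}({\cal H})}
\newcommand{\sym}{{\cal H}^{(n)}_s}

\title{\bf A counting proof of the optimal measurement\\
for a finite dimensional pure state model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi proved that one measurement on $n$ samples of a pure state is optimal
for every loss that increases with the Fubini-Study distance. A short proof of
this theorem is given. It uses a count of stars and bars, evaluates no
integral, and needs only the inequality $U_{j+1}\le U_{n+1}$ $(j\le n)$
between numbers listed in increasing order.
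\end{abstract}

\section{Introduction}
Quantum estimation asks which measurement identifies an unknown state most
accurately. Its general theory is due to Helstrom \cite{Hel} and Holevo
\cite{Hol}. The answer usually depends on how errors are penalized. In 1997,
Hayashi \cite[Theorem 3]{Hay} showed that for $n$ samples of a completely
unknown pure state, a single measurement is best for all losses that increase
with the distance between the state and its estimate.

His proof decomposes the loss into step functions and expands a trial vector in
tensor powers. It then writes four integrals in angular coordinates and
compares their ratios through the monotonicity of a phase-averaged polynomial.
Four auxiliary lemmas are used.

Short proofs are known when the criterion is the mean fidelity. Massar and
Popescu \cite{MP} had solved that problem for spin $1/2$. Any dimension is
covered by Bru{\ss} and Macchiavello \cite{BM} and by A.~Hayashi, Hashimoto and
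Horibe \cite{HHH}, and the method of symmetric projections also handles integer
powers of the fidelity (see Harrow \cite{Har}). However, positive combinations
of such powers are convex. These bounds therefore do not reach a general
monotone criterion, such as the probability of an error below a given radius.

Two later developments give other routes to the full theorem. It follows by
rearrangement from the generalized Wehrl inequality of Lieb and Solovej
\cite{LS}, which is a deeper result. Also, the operator to be minimized is a
radial Toeplitz operator on projective space. Quiroga-Barranco and
S\'anchez-Nungaray \cite[Theorem 5.4]{QS} diagonalized these operators, and
obtained their eigenvalues as beta-type integrals by integration in spherical
coordinates. One could finish from their formula by proving a comparison
inequality for those integrals. This is the route closest to ours.

Can the eigenvalues be ordered without computing or comparing integrals? We
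show that they can. Drop $n+k-1$ random points on the unit interval, where $k$
is the dimension. Then the eigenvalues are the mean losses at the first,
second, $\ldots$, $(n+1)$-th point from the left, and so they come already
ordered.

The ingredients are classical. Off-diagonal terms are removed by rotating
phases, as in \cite{Hay} and \cite[Lemma 5.3]{QS}. The random points are those
of Bayes' billiard table \cite{Bay}. The count that we use, in the case of a
constant loss, is the classical fact that a uniformly chosen multinomial law
produces Bose-Einstein statistics; Arkhipov and Kuperberg \cite{AK} give both a
quantum and a classical proof of it. Our addition is to keep track of the
position of the first bar in this count. To our knowledge, the resulting proof
of Hayashi's theorem is new.

In \S\ref{model} we state the problem, and in \S\ref{stars} we prove the two
elementary facts that are needed. In \S\ref{opt} we give the main theorem
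(Theorem \ref{main}), its Bayes and minimax form, and the error of the optimal
measurement. In \S\ref{semi} the same points yield the divergence that governs
semiclassical measurements. The proofs for \S\ref{opt} and \S\ref{semi} are in
the Appendices. The whole proof of the main theorem consists of \S\ref{stars}
and Appendix \ref{pfmain}.

\section{The model of $n$ identical pure states}\label{model}
Let ${\cal H}$ be a Hilbert space of dimension $k\ge2$, let $\pro$ be its set
of pure states, and let $\nu$ be the unitarily invariant probability measure on
$\pro$. Thus $\nu$ is the law of $|z\rangle\langle z|$ for a uniformly
distributed unit vector $z$. The Fubini-Study distance $d_{fs}\in[0,\pi/2]$ and
the Bures distance $d_b$ are related to the fidelity $\tr\rho\hat\rho$ by
\[
\cos^2 d_{fs}(\rho,\hat\rho)=\tr\rho\hat\rho=1-d_b^2(\rho,\hat\rho).
\]
A loss $W$ is called {\it monotone} if it is a nondecreasing function of
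$d_{fs}$. Equivalently,
\begin{equation}\label{loss}
W(\rho,\hat\rho)=w(\tr\rho\hat\rho)
\end{equation}
with $w:[0,1]\to\mathbb{R}$ nonincreasing. Such a $w$ is bounded and Borel. No
continuity is assumed.

The state $\rho^{(n)}:=\rho^{\otimes n}$ of $n\ge1$ samples is supported on the
symmetric subspace $\sym$ of ${\cal H}^{\otimes n}$. Fix an orthonormal basis
$e_1,\ldots,e_k$ of ${\cal H}$. For nonnegative integers $a=(a_1,\ldots,a_k)$
with sum $n$, let $|a\rangle$ be the normalized sum of the
$\binom na:=n!/(a_1!\cdots a_k!)$ product vectors that contain each $e_i$
exactly $a_i$ times. These {\it occupation vectors} form an orthonormal basis
of $\sym$, whose dimension is
\[
k':=\binom{N}{k-1},\qquad N:=n+k-1 .
\]
For $z=\sum_i z_ie_i$, the definition gives
\begin{equation}\label{coef}
\langle a|z^{\otimes n}\rangle=\binom na^{1/2}z^a,
\qquad z^a:=z_1^{a_1}\cdots z_k^{a_k}.
\end{equation}

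A {\it measurement} is a positive operator valued measure $\Pi$ on $\sym$ with
outcomes in $\pro$. This loses no generality, since compressing a measurement
on ${\cal H}^{\otimes n}$ to $\sym$ preserves its statistics on every
$\rho^{(n)}$. The mean error of $\Pi$ at $\rho$ is
\[
{\cal D}^W_\rho(\Pi):=\int W(\rho,\hat\rho)\,
\tr\bigl(\Pi(d\hat\rho)\rho^{(n)}\bigr).
\]
We wish to minimize its $\nu$-average (Bayes) or its supremum over $\rho$
(minimax). Both problems lead to the operator
\begin{equation}\label{What}
\hat W(\rho):=k'\int W(\rho,\sigma)\,\sigma^{(n)}\,\nu(d\sigma)
\qquad\text{on }\sym .
\end{equation}

\section{Stars and bars on the unit interval}\label{stars}
Draw $N$ independent uniform points in $[0,1]$. Call the first $k-1$ draws
{\it bars} and the other $n$ draws {\it stars}. Almost surely the points are
distinct, and we list all their positions as
\[
U_1<U_2<\cdots<U_N .
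\]
Read from left to right, the points spell one of the $k'$ words made of $n$
stars and $k-1$ bars. The bars cut $[0,1]$ into $k$ {\it cells}, which we
number from the left.

\begin{lem}\label{word}
The word is uniformly distributed and is independent of $(U_1,\ldots,U_N)$.
\end{lem}
\begin{pf}
The joint law of the draws is invariant under permutations. Hence, given the
sorted positions, the $N!$ assignments of draws to positions are equally
likely. Every word comes from $n!\,(k-1)!$ of them.
\end{pf}

The next fact is also well known; see, for example, Wootters \cite{Woo}.

\begin{lem}\label{cell}
For a uniformly distributed unit vector $z\in\mathbb{C}^k$, the vector
$(|z_1|^2,\ldots,|z_k|^2)$ has the same law as the vector of cell lengths.
\end{lem}
\begin{pf}
Both are uniform on the simplex $\{x_i\ge0,\ \sum_i x_i=1\}$. Indeed, the
sorted bars are uniform on $\{0\le t_1\le\cdots\le t_{k-1}\le1\}$, and passing
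to cell lengths is an affine bijection onto the simplex. On the other side,
take $z=g/\|g\|$ with $g$ a standard complex Gaussian vector. The numbers
$y_i=|g_i|^2$ are independent exponential variables. Their joint density
$e^{-\sum_i y_i}$ is constant on each slice $\sum_i y_i=s$ of the positive
orthant, so $y/\sum_i y_i$ is uniform on the simplex.
\end{pf}

\section{Optimal measurement for $n$ samples}\label{opt}
Equation (\ref{min}) below contains Theorem 3 of \cite{Hay}.

\begin{thm}\label{main}
Let $\rho\in\pro$, and choose the basis so that $\rho=|e_1\rangle\langle e_1|$.
If $W$ has the form (\ref{loss}) with $w$ bounded and Borel, then
\begin{equation}\label{spec}
\hat W(\rho)=\sum_a \E\bigl[w(U_{a_1+1})\bigr]\,|a\rangle\langle a| .
\end{equation}
In particular, if $W$ is monotone, then
\begin{equation}\label{min}
\min_P\ \tr\hat W(\rho)P=\tr\hat W(\rho)\rho^{(n)}=\E\bigl[w(U_{n+1})\bigr],
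\end{equation}
where $P$ runs over the pure states, or over all states, on $\sym$.
\end{thm}
The proof is in Appendix \ref{pfmain}. Taking $w=1$ in (\ref{spec}) gives
$k'\int\sigma^{(n)}\nu(d\sigma)=\id$. Hence
\[
\Pi_n(d\hat\rho):=k'\,\hat\rho^{(n)}\,\nu(d\hat\rho)
\]
is a measurement, and Schur's lemma is not needed even for this. Its optimality
follows without the quantum Hunt-Stein theorem.

\begin{thm}\label{minimax}
For every monotone $W$, every measurement $\Pi$ and every $\rho_0\in\pro$,
\[
\sup_\rho{\cal D}^W_\rho(\Pi)\ \ge\ \int{\cal D}^W_\rho(\Pi)\,\nu(d\rho)
\ \ge\ \E\bigl[w(U_{n+1})\bigr]\ =\ {\cal D}^W_{\rho_0}(\Pi_n).
\]
Thus $\Pi_n$ is both a Bayes and a minimax measurement.
\end{thm}
The proof is in Appendix \ref{pfminimax}. Theorem \ref{minimax} extends to
nonincreasing $w$ with values in $(-\infty,+\infty]$, such as $w(u)=-\log u$:
apply it to $\min(w,c)$ and let $c\to\infty$ by monotone convergence.

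The error formulas of \cite[Lemma 1 and Theorem 4]{Hay} are now statements
about the single point $U_{n+1}$.

\begin{thm}\label{error}
When $\Pi_n$ is applied to $\rho^{(n)}$, the fidelity $\tr\rho\hat\rho$ has the
law of $U_{n+1}$. For $\gamma>0$ and $0<\epsilon<\pi/2$,
\begin{align}
{\cal D}_\rho^{d_b^\gamma}(\Pi_n)
&=\frac{\Gamma(n+k)\,\Gamma(k-1+\gamma/2)}
{\Gamma(n+k+\gamma/2)\,\Gamma(k-1)},\label{mom}\\
\Pr\{d_{fs}(\rho,\hat\rho)\ge\epsilon\}
&=\sum_{i=0}^{k-2}\binom Ni\sin^{2i}\epsilon\,\cos^{2(N-i)}\epsilon .
\label{tail}
\end{align}
As $n\to\infty$ with $k$ and $\epsilon$ fixed,
\begin{align}
n\,{\cal D}_\rho^{d_{fs}^2}(\Pi_n)
&=k-1-\frac{2k(k-1)}{3n}+\frac{k(k-1)(23k-7)}{45n^2}+O(n^{-3}),\label{mse}\\
\log\Pr\{d_{fs}\ge\epsilon\}
&=(n+1)\log\cos^2\epsilon+(k-2)\log(n\sin^2\epsilon)-\log(k-2)!\nonumber\\
&\quad+\frac{k-2}{n}\Bigl(\frac{k+1}{2}+\cot^2\epsilon\Bigr)+O(n^{-2}).
\label{ld}
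\end{align}
\end{thm}
The proof is in Appendix \ref{pferror}. Formula (\ref{ld}) corrects one sign in
the arXiv text of \cite{Hay}, whose expansion corresponds to $n-1$ in place of
$n+1$. As a check, for $k=2$ the probability is exactly $\cos^{2n+2}\epsilon$.
The exponential rate is unaffected.

\section{Divergence for semiclassical measurements}\label{semi}
An $m$-semiclassical measurement applies $\Pi_m$ to separate blocks of $m$
samples and processes the outcomes classically. Each block gives an outcome
with law $p_\rho(d\sigma):=\tr(\Pi_m(d\sigma)\rho^{(m)})$. The large deviation
bound for these measurements in \cite{Hay} rests on the following formula for
the Kullback-Leibler divergence. It is obtained there by a long integration,
with separate cases $k=2$ and $k\ge3$.

\begin{lem}\label{div}
If $d_{fs}(\rho_1,\rho_2)=\epsilon$, then
\[
\frac1m D(p_{\rho_1}\|p_{\rho_2})=\sum_{i=1}^m\frac{\sin^{2i}\epsilon}{i}.
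\]
\end{lem}
Appendix \ref{pfdiv} deduces this from (\ref{spec}). The deduction also shows
why $k$ does not appear: only the ratios $U_j/U_{j+1}$ enter, and their laws do
not depend on the total number of points.

\section{Conclusion}
The eigenvalue of $\hat W(\rho)$ on an occupation vector with $j$ samples in
the state $\rho$ is the mean loss at the point $U_{j+1}$. Since $j\le n$, the
best available point is $U_{n+1}$, whatever the monotone loss. This is why one
measurement is optimal for all of them. The same identity normalizes that
measurement and gives its error distribution and its divergence.

\par\bigskip
\noindent{\LARGE\bf Appendices}
\appendix

\section{Proof of Theorem \protect\ref{main}}\label{pfmain}
Let $z$ be a uniformly distributed unit vector, and put $x_i:=|z_i|^2$. By
(\ref{coef}) and (\ref{What}),
\[
\langle a|\hat W(\rho)|b\rangle
=k'\binom na^{1/2}\binom nb^{1/2}\,\E\bigl[w(x_1)\,z^a\bar z^{\,b}\bigr].
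\]
Replacing $z_j$ by $e^{it}z_j$ preserves the law of $z$ and multiplies the
integrand by $e^{it(a_j-b_j)}$. So the entry vanishes unless $a=b$.

A diagonal entry involves only $x$, which by Lemma \ref{cell} we may take to be
the vector of cell lengths. Let $C_a$ be the event that the $i$-th cell
contains $a_i$ stars for every $i$, that is, that the word is
\[
\underbrace{\star\cdots\star}_{a_1}\ \big|\
\underbrace{\star\cdots\star}_{a_2}\ \big|\ \cdots\ \big|\
\underbrace{\star\cdots\star}_{a_k}\ .
\]
Then
\[
\langle a|\hat W(\rho)|a\rangle
=k'\,\E\bigl[w(x_1)\,1_{C_a}\bigr]
=k'\,\E\bigl[w(U_{a_1+1})\,1_{C_a}\bigr]
=\E\bigl[w(U_{a_1+1})\bigr].
\]
The first equality holds because, given the bars, $C_a$ has the multinomial
probability $\binom na x^a$. The second holds because $x_1$ is the position of
the leftmost bar, which on $C_a$ is the $(a_1+1)$-th point. The third is Lemma
\ref{word}. This proves (\ref{spec}).

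Finally, $U_{a_1+1}\le U_{n+1}$. If $w$ is nonincreasing, the least eigenvalue
in (\ref{spec}) is therefore $\E[w(U_{n+1})]$, and it is attained at
$|n,0,\ldots,0\rangle=e_1^{\otimes n}$. This proves (\ref{min}).
\hfill$\square$

\section{Proof of Theorem \protect\ref{minimax}}\label{pfminimax}
The first inequality is trivial. By the definitions,
\begin{equation}\label{risk}
{\cal D}^W_{\rho_0}(\Pi_n)=\tr\hat W(\rho_0)\rho_0^{(n)},
\end{equation}
so the final equality follows from (\ref{min}).

For the middle inequality we argue outcome by outcome, which is a standard
device (see, for example, \cite[\S IV]{HDW}). Define the probability measure
$\mu:=\tr\Pi(\cdot)/k'$. Since $0\le\Pi(B)\le k'\mu(B)\id$, the Radon-Nikodym
theorem applied to the matrix entries gives
$\Pi(d\hat\rho)=k'P_{\hat\rho}\,\mu(d\hat\rho)$, where $P_{\hat\rho}$ is a
state for $\mu$-almost every $\hat\rho$. By Fubini's theorem, the symmetry of
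$W$ and (\ref{min}),
\[
\int{\cal D}^W_\rho(\Pi)\,\nu(d\rho)
=\int\tr\bigl(\hat W(\hat\rho)P_{\hat\rho}\bigr)\,\mu(d\hat\rho)
\ge\E\bigl[w(U_{n+1})\bigr].
\]
\hfill$\square$

\section{Proof of Theorem \protect\ref{error}}\label{pferror}
Equations (\ref{spec}) and (\ref{risk}) hold for every bounded Borel $w$, so
the fidelity has the law of $U_{n+1}$. This order statistic has the beta
density $(k-1)k'u^n(1-u)^{k-2}$. With $Y:=1-U_{n+1}$, Euler's beta integral for
$\E[Y^{\gamma/2}]$ gives (\ref{mom}). The event $U_{n+1}\le\cos^2\epsilon$ says
that at most $k-2$ of the $N$ points exceed $\cos^2\epsilon$, which gives
(\ref{tail}).

Uniformly for $y\in[0,1]$ we have
$\arcsin^2\sqrt y=y+\frac13y^2+\frac8{45}y^3+O(y^4)$. By (\ref{mom}),
$\E[Y^r]=\prod_{j=0}^{r-1}\frac{k-1+j}{n+k+j}$ for integers $r\ge1$. Hence
\[
{\cal D}_\rho^{d_{fs}^2}(\Pi_n)
=\frac{k-1}{n+k}+\frac{(k-1)k}{3(n+k)(n+k+1)}
+\frac{8(k-1)k(k+1)}{45n^3}+O(n^{-4}),
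\]
and expansion in $1/n$ gives (\ref{mse}).

Factoring the term $i=k-2$ out of (\ref{tail}), we write the probability as
\[
\frac{\prod_{j=2}^{k-1}(n+j)}{(k-2)!}\,
\sin^{2(k-2)}\epsilon\,\cos^{2(n+1)}\epsilon\,
\Bigl(1+\frac{k-2}{n+2}\cot^2\epsilon+O(n^{-2})\Bigr).
\]
Taking logarithms and using $\sum_{j=2}^{k-1}j=(k-2)(k+1)/2$ gives (\ref{ld}).
\hfill$\square$

\section{Proof of Lemma \protect\ref{div}}\label{pfdiv}
Let $\sigma$ have law $p_{\rho_1}$, and put $q:=\sin^2\epsilon$. Apply
(\ref{spec}) with $n=m$ and $\rho=\rho_2$, and take the trace against
$\rho_1^{(m)}$. By (\ref{coef}), the weights
$\langle a|\rho_1^{(m)}|a\rangle$ are multinomial probabilities. Therefore
$\tr\rho_2\sigma$ has the law of $U_{J+1}$, where $J$ is binomial with
parameters $(m,1-q)$ and is independent of the points. Likewise
$\tr\rho_1\sigma$ has the law of $U_{m+1}$. The likelihood ratio is
$(\tr\rho_1\sigma/\tr\rho_2\sigma)^m$, and every $\log U_j$ is integrable, so
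\[
\frac1m D(p_{\rho_1}\|p_{\rho_2})=\E[\log U_{m+1}-\log U_{J+1}].
\]
The ratio $U_j/U_{j+1}$ is distributed as the largest of $j$ independent
uniform points, so $\E[\log(U_{j+1}/U_j)]=1/j$. The right-hand side is thus
$H_m-\E[H_J]$, where
$H_j:=\sum_{i=1}^j1/i=\int_0^1\frac{1-t^j}{1-t}\,dt$. Since
$\E[t^J]=(q+(1-q)t)^m$, the substitution $v=q+(1-q)t$ gives, for $q<1$,
\[
\E[H_J]=\int_q^1\frac{1-v^m}{1-v}\,dv=H_m-\sum_{i=1}^m\frac{q^i}{i}.
\]
For $q=1$ we have $J=0$, and the same formula holds. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Hel} C. W. Helstrom, {\it Quantum Detection and Estimation Theory},
Academic Press (1976).
\bibitem{Hol} A. S. Holevo, {\it Probabilistic and Statistical Aspects of
Quantum Theory}, North-Holland (1982).
\bibitem{Hay} M. Hayashi, Asymptotic estimation theory for a finite dimensional
pure state model, J. Phys. A {\bf 31}, 4633 (1998); arXiv:quant-ph/9704041.
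\bibitem{MP} S. Massar and S. Popescu, Optimal extraction of information from
finite quantum ensembles, Phys. Rev. Lett. {\bf 74}, 1259 (1995).
\bibitem{BM} D. Bru{\ss} and C. Macchiavello, Optimal state estimation for
$d$-dimensional quantum systems, Phys. Lett. A {\bf 253}, 249 (1999).
\bibitem{HHH} A. Hayashi, T. Hashimoto and M. Horibe, Reexamination of optimal
quantum state estimation of pure states, arXiv:quant-ph/0410207.
\bibitem{Har} A. W. Harrow, The church of the symmetric subspace,
arXiv:1308.6595.
\bibitem{LS} E. H. Lieb and J. P. Solovej, Proof of the Wehrl-type entropy
conjecture for symmetric $SU(N)$ coherent states, Commun. Math. Phys.
{\bf 348}, 567 (2016).
\bibitem{QS} R. Quiroga-Barranco and A. S\'anchez-Nungaray, Separately radial
and radial Toeplitz operators on the projective space and representation
theory, arXiv:1606.07379.
\bibitem{Bay} T. Bayes, An essay towards solving a problem in the doctrine of
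chances, Phil. Trans. R. Soc. {\bf 53}, 370 (1763).
\bibitem{AK} A. Arkhipov and G. Kuperberg, The bosonic birthday paradox,
Geom. Topol. Monogr. {\bf 18}, 1 (2012).
\bibitem{Woo} W. K. Wootters, Random quantum states, Found. Phys. {\bf 20},
1365 (1990).
\bibitem{HDW} M. Hayashi, A. Dasgupta and N. A. Warsi, Haar-Bayesian pure-state
prediction under relative-entropy loss: arbitrary-effect reduction and global
optimality, arXiv:2609.10072.
\end{thebibliography}

\end{document}
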